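\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\SLC}{\mathrm{SLC}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\DL}{\Delta_\Lambda}
\newcommand{\lent}{\widehat\lambda_{\mathrm{ent}}}
\newcommand{\lmle}{\widehat\lambda_{\mathrm{MLE}}}

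\title{Exact minimax risk in blind denoising:\\
estimating the noise level by entropy matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind denoising raises the problem of estimating a Gaussian noise precision
$\lambda\in\Lambda=[\lmin,\lmax]$ from one noisy draw of a known signal law on
$\mathbb R^d$. \citet{shen} found the minimax rate for signals of covering
complexity $k$, up to logarithms and factors depending on $\Lambda$. We find the
exact asymptotic risk: it is $(1+o(1))\lmax^2(2/d+k^2/d^2)$ whenever $k=o(d)$.
For $\alpha$-strongly log-concave signals it is
$(2+o(1))\lmax^2(1+\lmax/\alpha)^2/d$. One estimator, which matches the value of
the log-likelihood to the entropy of the noisy law, attains both constants. The
MLE loses a factor of at least four when $\sqrt d\ll k\ll d$. Both upper bounds
follow from a dimension-free inequality, in terms of varentropy and Fisher
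information, that holds for every signal law with finite second moment.
\end{abstract}

\section{Introduction}

The denoiser in a diffusion model is normally told how much noise its input
contains \citep{ho}. This input can often be dropped at little cost \citep{sun}.
\citet{bddm} explain the phenomenon for data of low intrinsic dimension by showing
that one noisy sample nearly determines its own noise level.

\citet{shen} turned this observation into a minimax problem. One observes
\[
 Y=X+\lambda^{-1/2}Z,\qquad X\sim P,\quad Z\sim\mathcal N(0,I_d),
\]
with $X,Z$ independent and $P$ known, and estimates
$\lambda\in\Lambda=[\lmin,\lmax]$ in squared error. Suppose that the support of $P$
has covering complexity $k$ at a resolution of order $d^{-1/2}$, and that its
permitted radius is large enough. Before saturation, the main theorem of that paper
places the minimax risk between constant multiples of
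\begin{equation}\label{eq:old}
 \lmin^2\Bigl(\frac1d+\frac{k^2}{d^2}\Bigr)
 \qquad\text{and}\qquad
 \frac{\lmax^4}{\lmin^2}
 \Bigl(\frac{\log(2d)}d+\frac{(k+\log(2d))^2}{d^2}\Bigr).
\end{equation}
The upper bound is for the maximum-likelihood estimator (MLE). A second theorem
treats strongly log-concave laws, using a norm statistic.

The logarithms in \eqref{eq:old} can be removed by integrating a tail bound from
the same paper. What remains is a gap of $(\lmax/\lmin)^4$ times an unspecified
constant, so these bounds cannot tell an optimal estimator from a suboptimal one.
Moreover, the two signal classes are handled by unrelated arguments, and
\citet{shen} leaves open what happens for general $P$. Our question is the following.
\begin{center}
\emph{What is the exact minimax risk, and which feature of the signal law produces it?}
\end{center}

\subsection{Our Contributions}

\paragraph{Exact minimax risk.}
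Suppose that the support lies in a ball of radius $R$ and is covered by at most
$e^{k-1}$ balls of radius $r$. These three constraints act only through
\begin{equation}\label{eq:K}
 K:=\min\Bigl\{k-1+\tfrac12\lmax r^2,\ \tfrac12\lmax R^2\Bigr\}.
\end{equation}
Theorem~\ref{thm:ld} shows that, away from saturation, the minimax risk is
\[
 (1+o(1))\,\lmax^2\Bigl(\frac2d+\frac{K^2}{d^2}\Bigr).
\]
This includes the transition $K\asymp\sqrt d$. The theorem also gives the risk up to
absolute constants for all $d,k,R,r,\Lambda$, with no side conditions.
Theorem~\ref{thm:slc} does the same under strong log-concavity, and extends the rate
to all log-concave laws with the same bound on total variance.

\paragraph{Entropy-based and likelihood-based estimation.}
The MLE reports where the likelihood is largest. Our estimator uses how large it
is, and returns the precision whose entropy predicts that value. For every $P$ its
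risk is at most about $4\lmax^2V/\nu^2$, where $V$ is the largest variance of the
log-likelihood over $\Lambda$ and $\nu$ is the smallest normalized Fisher information
(Theorem~\ref{thm:general}). Both sharp upper bounds come from this mechanism. The
MLE, in contrast, is not asymptotically minimax (Proposition~\ref{prop:mle}). We also
show that $\nu\to\infty$ is always necessary for consistent estimation, and that it
is sufficient for a class containing all homogeneous laws (Corollary~\ref{cor:iff}).

\paragraph{Proof ideas.}
A maximal inequality for the heat flow lets us recover the log-likelihood at the
unknown true precision, up to an error of lower order than its fluctuations. The
sharp lower bounds come from embedding a one-dimensional location model whose noise
is a Gaussian variable plus a random sign.

\subsection{Prior Work}

\paragraph{Noise estimation from one sample.}
The closest work is \citet{shen}. We take from it the formulation of the problem,
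the two signal classes, and the idea of hiding noise in a Gaussian scale mixture
approximated by a point cloud. The scale $d^{-1}+k^2d^{-2}$ first appeared in the
posterior analysis of \citet{bddm}. Other guarantees assume a linear subspace or a
spiked covariance \citep{geometry,helbling}, or concentration of the signal energy
\citep{chavez,shen}.

\paragraph{Varentropy.}
Concentration of the log-density of a log-concave law was established by \citet{bm};
see \citet{fmw} for the sharp variance bound, due to Nguyen and Wang.
\citet{salez1,salez2} uses varentropy to control the width of the mixing window of a
Markov process. Our bound has the same form of reasoning, since it converts
fluctuations of information into uncertainty about time. Here the time is unknown and
has to be estimated.

\paragraph{Classical tools.}
The integral of a maximized likelihood is the normalizer of \citet{shtarkov}. We bound
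it by the martingale method of \citet{rota} and the $L\log L$ inequality of
\citet{doob}. Our point clouds use the soft-covering argument of \citet{hayashi} and
\citet{cuff}, and the bound for the location model is the flat-prior argument of
\citet{gs}. The comparison of relative entropy with transport cost after smoothing goes
back at least to \citet{bgl01}.

\section{Background}

\subsection{The estimation problem behind blind denoising}

The optimal blind denoiser is a posterior average of denoisers that know the noise
level \citep{bddm}. This motivates asking how well $Y$ determines $\lambda$.
Throughout, $P$ has finite second moment, $0<\lmin<\lmax<\infty$, and
$\DL:=\lmax-\lmin$. Let $p_\lambda$ be the density of $Y$, let
$\ell(\lambda\mid y):=-\log p_\lambda(y)$, and put
\[
 \Risk(P;\Lambda):=\inf_{\widehat\lambda}\sup_{\lambda\in\Lambda}
 \E_{\lambda,P}(\widehat\lambda(Y)-\lambda)^2 .
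\]
Estimators take values in $\Lambda$ and may depend on $P$. The MLE $\lmle$ is any
measurable minimizer of $\ell(\cdot\mid Y)$ on $\Lambda$.

The symbols $C,\lesssim,\gtrsim,\asymp$ involve absolute constants unless stated
otherwise. Limits are taken along arbitrary sequences of parameters, and $\Lambda$ may
vary along the sequence.

\subsection{Entropy identities and the estimator}\label{sec:estimator}

The \emph{entropy}, \emph{varentropy} and \emph{residual dimension} are
\[
 h(\lambda):=\E_\lambda\ell(\lambda\mid Y),\qquad
 V(\lambda):=\Var_\lambda\ell(\lambda\mid Y),\qquad
 \nu(\lambda):=\lambda^{-1}\E_\lambda\|\nabla\log p_\lambda(Y)\|^2 .
\]
The identities of Tweedie and de Bruijn give
\begin{equation}\label{eq:debruijn}
 \nu(\lambda)=d-\lambda\,\E_\lambda\|X-\E_\lambda[X\mid Y]\|^2\in(0,d],
 \qquad h'(\lambda)=-\frac{\nu(\lambda)}{2\lambda}.
\end{equation}
Thus $\nu$ counts the directions in which the Bayes denoiser removes noise, and $h$ is
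strictly decreasing. We also use
\[
 \imath_\lambda(x):=\KL\bigl(\mathcal N(x,\lambda^{-1}I_d)\,\|\,p_\lambda\bigr),
 \qquad U(\lambda):=\Var_P\imath_\lambda(X).
\]
The mean of $\imath_\lambda(X)$ is the mutual information between $X$ and $Y$, and $U$
measures how unevenly the signals contribute to it.

Let $\psi(t):=2\log(1+|t|/4)$. This function is even, subadditive and
$\frac12$-Lipschitz. Hence
\[
 F_y(t):=\min_{\mu\in\Lambda}\bigl\{\ell(\mu\mid y)+\psi(h(\mu)-t)\bigr\}
\]
is a contraction of $\mathbb R$. Its unique fixed point $T(y)$ is continuous in $y$.
The \emph{entropy-matching estimator} is
\[
 \lent(Y):=h^{-1}\bigl(\Pi_{h(\Lambda)}T(Y)\bigr),
\]
where $\Pi_{h(\Lambda)}$ is projection onto the interval $h(\Lambda)$. It depends only
on $P$ and $\Lambda$.

\section{Results}

We start with bounds for an arbitrary law and then turn to the two structured classes.

\subsection{Results for general signal laws}

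Write $\Phi(v):=\sqrt v+2v^{1/4}+11$, so that $\Phi(v)^2/v\to1$ as $v\to\infty$.

\begin{theorem}[General signal laws]\label{thm:general}
For every $P$, every $\lambda\in\Lambda$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:genlower}
 \Risk(P;\Lambda)\ge\frac1{256}
 \min\Bigl\{\DL^2,\ \frac{\eta^2\lambda^2}{1+\nu((1+\eta)\lambda)}\Bigr\}.
\end{equation}
In the other direction, for every $\lambda\in\Lambda$,
\begin{equation}\label{eq:genupper}
 \E_{\lambda,P}\bigl(h(\lent)-h(\lambda)\bigr)^2\le\Phi(V(\lambda))^2,
 \qquad
 V(\lambda)\le\min\{\nu(\lambda),d/2\}+U(\lambda).
\end{equation}
In particular,
\begin{equation}\label{eq:genrisk}
 \sup_{\lambda\in\Lambda}\E_{\lambda,P}(\lent-\lambda)^2
 \le\frac{4\lmax^2\,\Phi(\sup_\Lambda V)^2}{(\inf_\Lambda\nu)^2}.
\end{equation}
\end{theorem}

When $\nu$ is large and of one order on $\Lambda$, the upper bound has order
$\lmax^2(1/\nu+\sup_\Lambda U/\nu^2)$. In comparison with \eqref{eq:old}, the residual
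dimension replaces $d$ and the variance $U$ replaces $k^2$. A large support therefore
need not be harmful. For example, $U=0$ whenever $P$ is \emph{homogeneous}, that is,
invariant under a group of isometries acting transitively on its support. Uniform laws
on binary linear codes and on orbits of compact groups of rotations are of this kind.
For such laws we obtain an exact criterion.

\begin{corollary}[Criterion for consistency]\label{cor:iff}
Let $O\subset(0,\infty)$ be an open interval, and let $P_n$ be laws on
$\mathbb R^{d_n}$. If $\Risk(P_n;\Lambda)\to0$ for every compact interval
$\Lambda\subset O$, then $\nu_n(\lambda)\to\infty$ for every $\lambda\in O$. The
converse holds if $\sup_n\sup_O U_n/\nu_n<\infty$.
\end{corollary}

\paragraph{Proof sketch.}
For the lower bound, the heat flow moves slowly in Wasserstein distance when $\nu$ is
small, and further smoothing turns this into closeness in relative entropy. For the
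upper bound, $T(Y)$ is close to $\ell(\lambda\mid Y)$, whose mean and variance are
$h(\lambda)$ and $V(\lambda)$. The details are in Appendix~\ref{app:general}.

\subsection{Results for low intrinsic dimensionality}

For $k\ge1$, $R\in(0,\infty]$ and $r\ge0$, let $\mathcal P_\LD(k,R,r)$ consist of the
laws whose support lies in the closed ball $B(0,R)$ and is covered by at most $e^{k-1}$
closed balls of radius $r$. With $K$ as in \eqref{eq:K}, set
\[
 \Risk^\star_\LD:=\sup_{P\in\mathcal P_\LD(k,R,r)}\Risk(P;\Lambda),
 \qquad
 \rho_\LD:=\lmax^2\Bigl(\frac2d+\frac{K^2}{d^2}\Bigr).
\]

\begin{theorem}[Low intrinsic dimensionality]\label{thm:ld}
For all $d,k,R,r,\Lambda$,
\[
 \Risk^\star_\LD\asymp\min\{\DL^2,\rho_\LD\},
\]
and every $P\in\mathcal P_\LD(k,R,r)$ satisfies
\begin{equation}\label{eq:ldupper}
 \sup_{\lambda\in\Lambda}\E_{\lambda,P}(\lent-\lambda)^2
 \le(1+Cd^{-1/4})\,e^{4K/d}\rho_\LD .
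\end{equation}
Whenever $\rho_\LD/\DL^2\to0$,
\[
 \Risk^\star_\LD=(1+o(1))\,\lmax^2\Bigl(\frac2d+\frac{K^2}{d^2}\Bigr).
\]
\end{theorem}

The class of \citet{shen} has $r=\sqrt{\lmin}/(\lmax\sqrt d)$. There $k-1\le K\le k$
once $\lmax R^2\ge2k$, which gives the formula in the abstract for fixed $\Lambda$ and
$k=o(d)$. For smaller $R$ the radius determines the second term. The theorem also
identifies the resolution that matters. For fixed $\Lambda$, $R=\infty$ and $k=o(d)$,
the rate is $d^{-1}+k^2d^{-2}$ exactly when $r=O(\sqrt k+d^{1/4})$, which is far
coarser than $d^{-1/2}$. Finally, the theorem shows that the factor $4$ in
\eqref{eq:genrisk} cannot be lowered.

The MLE does not attain this risk.

\begin{proposition}[Suboptimality of the MLE]\label{prop:mle}
Fix $\Lambda$, and suppose that $K/\sqrt d\to\infty$ and $K/d\to0$. Then
\[
 \sup_{P\in\mathcal P_\LD(k,R,r)}\ \sup_{\lambda\in\Lambda}
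 \E_{\lambda,P}(\lmle-\lambda)^2\ge(4-o(1))\,\Risk^\star_\LD .
\]
\end{proposition}

\paragraph{Proof sketch.}
The support constraints confine $\imath_\lambda(X)$ to $[0,K]$, apart from an
exponential tail. So $V$ is at most about $d/2+K^2/4$, while $\nu\ge de^{-2K/d}$. A
least favorable law puts half of its mass at the origin and half on an approximation
of $\mathcal N(0,\frac{2K}{\lmax d}I_d)$. See Appendix~\ref{app:ld}.

\subsection{Results for log-concavity}

Let $\mathcal P_\SLC(\alpha)$ consist of the densities $e^{-\varphi}$ with
$\varphi\in C^2$ and $\nabla^2\varphi\succeq\alpha I_d$. Set
\[
 \Risk^\star_\SLC:=\sup_{P\in\mathcal P_\SLC(\alpha)}\Risk(P;\Lambda),
 \qquad
 \rho_\SLC:=\frac{2\lmax^2(1+\lmax/\alpha)^2}{d}.
\]

\begin{theorem}[Log-concavity]\label{thm:slc}
For all $d,\alpha,\Lambda$ we have $\Risk^\star_\SLC\asymp\min\{\DL^2,\rho_\SLC\}$, and
every $P\in\mathcal P_\SLC(\alpha)$ satisfies
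\begin{equation}\label{eq:slcupper}
 \sup_{\lambda\in\Lambda}\E_{\lambda,P}(\lent-\lambda)^2\le(1+Cd^{-1/4})\,\rho_\SLC .
\end{equation}
Whenever $\rho_\SLC/\DL^2\to0$, we have $\Risk^\star_\SLC=(1+o(1))\rho_\SLC$.
Moreover, \eqref{eq:slcupper} holds with $2\rho_\SLC$ in place of $\rho_\SLC$ for every
log-concave $P$ with $\tr\Cov_P(X)\le d/\alpha$.
\end{theorem}

The last statement does not require concentration of the signal energy. It covers
$X=(\sqrt{d/\alpha}\,G,0,\dots,0)$ with $G$ standard normal, for which $\|X\|^2/d$ has
variance $2/\alpha^2$ in every dimension.

\paragraph{Proof sketch.}
Gaussian signals give the lower bounds. The score has mean zero, so an improved
Poincar\'e inequality gives $V\le\frac12(1+\lambda/\alpha)\nu$. Log-concavity alone
gives $V\le d$. See Appendix~\ref{app:slc}.

\section{Techniques}

This section is an informal guide to the proofs in the appendices.

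\subsection{Upper-bound techniques}

\paragraph{Recovering the value of the likelihood.}
If $\ell(\lambda\mid Y)$ were observable at the true $\lambda$, it would be an unbiased
estimate of $h(\lambda)$. A natural substitute is $\min_\mu\ell(\mu\mid Y)$. The
exponential moment of their difference is $\int\sup_\mu p_\mu$. We show that this
integral is at most $4$ over any range of precisions on which $h$ varies by at most one,
whatever $P$ and $d$ are. The penalty $\psi$ makes the contributions of all such ranges
summable. For this reason the first bound in \eqref{eq:genupper} involves neither $d$
nor $\Lambda$.

\paragraph{The two terms of the risk.}
Conditioning on $X$ splits $V$ into a contribution of the noise, at most $d/2$, and the
contribution $U$ of the signal. When $K=o(d)$, the slope of $h$ at $\lmax$ is about
$d/(2\lmax)$ in absolute value. Dividing $d/2+K^2/4$ by its square gives $\rho_\LD$.

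\subsection{Lower-bound techniques}

At noise variance $a$, about $\exp(db/2a)$ random points are enough to imitate the
signal $\mathcal N(0,bI_d)$. A ball of radius $r$ around each point can hold a further
variance $r^2/d$. Together these allow a hidden variance $\delta\approx2aK/d$. If it is
present with probability one half, then
\[
 \|Y\|^2/d\approx a+\delta B+a\sqrt{2/d}\,G,
 \qquad B\sim\mathrm{Bernoulli}(1/2),\quad G\sim\mathcal N(0,1).
\]
With one observation and a long parameter interval, the minimax risk of a location
model is nearly the variance of its noise, here $\delta^2/4+2a^2/d$.

The MLE tends to attribute $Y$ to the heaviest component of a scale mixture. We place
that component at hidden variance $0$, and divide most of the mass among many lighter
components near $\delta$. The MLE then errs by $\delta$, although an error of
$\delta/2$ is always achievable.

\section{Conclusion}

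One estimator is asymptotically minimax, constant included, under both covering and
curvature constraints. In both cases the risk is explained by the varentropy of the
noisy law and the slope of its entropy.

Some questions remain. When the risk is comparable to $\DL^2$, as for $K\asymp d$, we
determine it only up to absolute constants. Our criterion for consistency is necessary
for all laws, but we prove sufficiency only under a bound on $U$. Finally, the estimator
needs the normalized densities $p_\lambda$ and their entropies, and we have not studied
the effect of learning them.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\subsection*{Reproducibility statement}
No experiments are used. Appendix~\ref{app:prelim} states the published results on
which we rely, and everything else is proved in the appendices.

\begin{thebibliography}{99}\small
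\bibitem[Ambrosio et~al.(2008)]{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2nd edition, 2008.
\bibitem[Bakry et~al.(2014)]{bakry} D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bobkov et~al.(2001)]{bgl01} S.~Bobkov, I.~Gentil, and M.~Ledoux.
Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80, 2001.
\bibitem[Bobkov and Madiman(2011)]{bm} S.~Bobkov and M.~Madiman. Concentration of the
information in data with log-concave distributions. \emph{Ann. Probab.}, 39, 2011.
\bibitem[Ch\'avez(2026)]{chavez} J.~A. Ch\'avez. On the asymptotic redundancy of
timestep conditioning in diffusion models. arXiv:2606.20416, 2026.
\bibitem[Cordero-Erausquin et~al.(2004)]{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and
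B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex
sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.
\bibitem[Cuff(2013)]{cuff} P.~Cuff. Distributed channel synthesis.
\emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem[Dembo et~al.(1991)]{dct} A.~Dembo, T.~Cover, and J.~Thomas. Information
theoretic inequalities. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem[Doob(1953)]{doob} J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.
\bibitem[Fradelizi et~al.(2016)]{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal
concentration of information content for log-concave densities. In \emph{High
Dimensional Probability VII}, 2016. arXiv:1508.04093.
\bibitem[Girshick and Savage(1951)]{gs} M.~A. Girshick and L.~J. Savage. Bayes and
minimax estimates for quadratic loss functions. In \emph{Proc. Second Berkeley
Symposium}, 1951.
\bibitem[Hayashi(2006)]{hayashi} M.~Hayashi. General nonasymptotic and asymptotic
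formulas in channel resolvability and identification capacity and their application to
the wiretap channel. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem[Helbling et~al.(2026)]{helbling} A.~Helbling, S.~Gutierrez Hernandez,
B.~Hoover, D.~H. Chau, and P.~Ram. What time is it? How data geometry makes time
conditioning optional for flow matching. arXiv:2605.08344, 2026.
\bibitem[Ho et~al.(2020)]{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion
probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem[Kadkhodaie et~al.(2026)]{bddm} Z.~Kadkhodaie, A.-A. Pooladian, S.~Chewi, and
E.~P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality.
arXiv:2602.09639, 2026.
\bibitem[Rota(1962)]{rota} G.-C. Rota. An ``Alternierende Verfahren'' for general
positive operators. \emph{Bull. Amer. Math. Soc.}, 68, 1962.
\bibitem[Sahraee-Ardakan et~al.(2026)]{geometry} M.~Sahraee-Ardakan, M.~Delbracio, and
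P.~Milanfar. The geometry of noise: why diffusion models don't need noise conditioning.
arXiv:2602.18428, 2026.
\bibitem[Salez(2021)]{salez1} J.~Salez. Cutoff for non-negatively curved Markov chains.
arXiv:2102.05597, 2021.
\bibitem[Salez(2025)]{salez2} J.~Salez. Cutoff for non-negatively curved diffusions.
arXiv:2501.01304, 2025.
\bibitem[Saumard and Wellner(2014)]{sw} A.~Saumard and J.~A. Wellner. Log-concavity and
strong log-concavity: a review. \emph{Statistics Surveys}, 8, 2014.
\bibitem[Shen(2026)]{shen} Z.~Shen. A statistical theory for blind denoising: minimax
estimation of the noise level from a single sample. arXiv:2609.33008, 2026.
\bibitem[Shtarkov(1987)]{shtarkov} Yu.~M. Shtarkov. Universal sequential coding of
single messages. \emph{Problems Inform. Transmission}, 23, 1987.
\bibitem[Sun et~al.(2025)]{sun} Q.~Sun, Z.~Jiang, H.~Zhao, and K.~He. Is noise
conditioning necessary for denoising generative models? In \emph{ICML}, 2025.
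\bibitem[Tsybakov(2009)]{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem[Villani(2000)]{villani} C.~Villani. A short proof of the ``concavity of entropy
power''. \emph{IEEE Trans. Inform. Theory}, 46, 2000.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

In the proofs we often use the variance $a=1/\lambda$, which ranges over
$[a_0,a_1]:=[1/\lmax,1/\lmin]$. Let $\gamma_a$ denote $\mathcal N(0,aI_d)$ or its
density, with $\gamma_0=\delta_0$, and let $u_a:=P*\gamma_a=p_{1/a}$. For a random
variable, $\|\cdot\|_2$ is the $L^2$ norm.

\subsection{Heat-flow identities}

Put $H(a):=h(1/a)$ and $J(a):=\int\|\nabla u_a\|^2/u_a=\nu(1/a)/a$. Since
$\partial_au_a=\frac12\Delta u_a$, the classical formulas \citep{dct,villani} read
\begin{equation}\label{eq:heat}
 H'(a)=\tfrac12J(a),\qquad
 J'(a)=-\int\|\nabla^2\log u_a\|_{\mathrm{HS}}^2\,u_a\le0 .
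\end{equation}
Stam's isoperimetric inequality states that $J\ge2\pi e\,d\,e^{-2H/d}$ \citep{dct}. By
the definition of $\imath_\lambda$,
\begin{equation}\label{eq:condmean}
 \E_\lambda[\ell(\lambda\mid Y)\mid X]=\imath_\lambda(X)+\tfrac d2\log(2\pi e/\lambda).
\end{equation}
Combining these two facts, and then using that an isotropic Gaussian maximizes entropy
for a given total variance, we get
\begin{equation}\label{eq:stam}
 \nu(\lambda)\ge d\exp\Bigl(-\frac2d\E\,\imath_\lambda(X)\Bigr)
 \ge\frac{d}{1+\lambda\tr\Cov_P(X)/d}.
\end{equation}

\subsection{Variance inequalities}

We use the following facts for smooth $f$ with $f$ and $\nabla f$ square integrable.
\begin{enumerate}
\item[(V1)] Under $\gamma_1$,
$\Var f\le\frac12\E\|\nabla f\|^2+\frac12\|\E\nabla f\|^2\le\E\|\nabla f\|^2$. Indeed,
if $c_j$ is the squared norm of the degree-$j$ Hermite component of $f$, then
$\Var f=\sum_{j\ge1}c_j$, $\E\|\nabla f\|^2=\sum_j jc_j$ and $\|\E\nabla f\|^2=c_1$.
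\item[(V2)] Under a law in $\mathcal P_\SLC(1/s)$, $\Var f\le s\,\E\|\nabla f\|^2$
\citep{bakry}. If $\E\nabla f=0$, then $\Var f\le\frac s2\E\|\nabla f\|^2$ \citep{cfm}.
\item[(V3)] If $Y$ has a log-concave density $p$ on $\mathbb R^d$, then
$\Var\log p(Y)\le d$ \citep[Theorem~2.3]{fmw}.
\item[(V4)] If $P$ is log-concave, so is $u_a$. If $P\in\mathcal P_\SLC(\alpha)$, then
$u_a\in\mathcal P_\SLC((\alpha^{-1}+a)^{-1})$ \citep{sw}.
\end{enumerate}
Integrating the tail bound given by Markov's inequality also shows that
\begin{equation}\label{eq:exp}
 \E e^{\xi}\le e^{c}\quad\Longrightarrow\quad\|(\xi-c)_+\|_2\le\sqrt2 .
\end{equation}

\subsection{Two-point and location lower bounds}

For $\lambda_0,\lambda_1\in\Lambda$, Le Cam's bound \citep[Chapter~2]{tsybakov} is
\begin{equation}\label{eq:lecam}
 \Risk(P;\Lambda)\ge\tfrac18(\lambda_0-\lambda_1)^2
 \bigl(1-\|p_{\lambda_0}-p_{\lambda_1}\|_\TV\bigr).
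\end{equation}
Note that $a_0^2\DL\le\min\{a_0,a_1-a_0\}$. So if $0\le\delta\le a_0^2\DL$, the variances
$a_0$ and $a_0+\delta$ are admissible, their reciprocals differ by at least
$\lmax^2\delta/2$, and
\begin{equation}\label{eq:lecam2}
 \Risk(P;\Lambda)\ge\tfrac1{32}\lmax^4\delta^2
 \bigl(1-\|u_{a_0}-u_{a_0+\delta}\|_\TV\bigr).
\end{equation}
The next lemma supplies the exact constants.

\begin{lemma}[Location limit]\label{lem:location}
Consider a sequence of problems $(d,P,\Lambda)$ and numbers $v,\delta\ge0$. Put
$s^2:=2(v+a_0)^2/d+\delta^2/4$. Suppose that $s=o(a_0^2\DL)$ and
\[
 \sup_{a\ge a_0}\bigl\|u_a-\tfrac12(\gamma_{v+a}+\gamma_{v+a+\delta})\bigr\|_\TV\to0 .
\]
Then $\Risk(P;\Lambda)\ge(1-o(1))\lmax^4s^2$.
\end{lemma}

\begin{proof}
We have $s=o(a_0)$, so $d\to\infty$ and $\delta=o(a_0)$. Fix $m>2$, and restrict to
$a=a_0+s\vartheta$ with $\vartheta\in[0,m^2]$. These variances are eventually
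admissible. Projecting an estimator $\widehat\lambda$ onto the corresponding precisions
can only reduce its error. After projection, write
$1/\widehat\lambda=a_0+s\widehat\vartheta$. Then
\[
 |\widehat\lambda-\lambda|\ge\frac{s\,|\widehat\vartheta-\vartheta|}{(a_0+m^2s)^2}
 =(1-o(1))\lmax^2s\,|\widehat\vartheta-\vartheta| .
\]
The loss $(\widehat\vartheta-\vartheta)^2$ is at most $m^4$. Hence changing the
observation laws by $o(1)$ in total variation, uniformly in $\vartheta$, changes the
minimax risk for $\vartheta$ by $o(1)$.

First replace $u_a$ by the Gaussian mixture in the statement. Then $S=\|Y\|^2/d$ is
sufficient, and by Jensen's inequality we need only consider functions of $S$. Given the
component variance $t\in\{v+a,v+a+\delta\}$, the law of $S$ is that of $t\chi_d^2/d$. By
the local central limit theorem it is within $o(1)$ of $\mathcal N(t,2t^2/d)$ in total
variation, and this distance does not depend on $t$. Since $t/(v+a_0)\to1$ uniformly, the
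variance may be replaced by $2(v+a_0)^2/d$. After an affine change of variable, we
observe $\vartheta+W$. Here $W$ is the sum of a centered Gaussian and an independent
multiple of a random sign, its law does not depend on $\vartheta$, and $\E W^2=1$. In
particular $W$ is symmetric and $\E W^4\le3$.

For any estimator $g$, the substitution $x=\vartheta+W$ gives
\begin{align*}
 \frac1{m^2}\int_0^{m^2}\E\bigl(g(\vartheta+W)-\vartheta\bigr)^2d\vartheta
 &\ge\frac1{m^2}\int_m^{m^2-m}\E\bigl[(g(x)-x+W)^2\mathbf 1_{|W|\le m}\bigr]dx\\
 &\ge\Bigl(1-\frac2m\Bigr)\E\bigl[W^2\mathbf 1_{|W|\le m}\bigr]
 \ge\Bigl(1-\frac2m\Bigr)\Bigl(1-\frac3{m^2}\Bigr).
\end{align*}
In the second inequality the cross term vanishes by symmetry. Take the limit along the
sequence, and then let $m\to\infty$.
\end{proof}

\section{Proofs for General Signal Laws}\label{app:general}

\subsection{Lower bound from the residual dimension}

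The heat equation is a continuity equation with velocity $-\frac12\nabla\log u_t$. The
$W_2$ speed of such a curve is at most the $L^2(u_t)$ norm of its velocity
\citep[Theorem~8.3.1]{ags}. As $J$ is nonincreasing,
$W_2(u_s,u_{s+\delta})\le\frac\delta2\sqrt{J(s)}$. Joint convexity of relative entropy,
applied to an optimal coupling, gives
$\KL(Q*\gamma_t\|Q'*\gamma_t)\le W_2^2(Q,Q')/(2t)$. Therefore
\begin{equation}\label{eq:klbound}
 \KL(u_{a+\delta}\|u_a)\le\frac{\delta^2J(s)}{8(a-s)}
 \qquad(0<s<a,\ \delta\ge0).
\end{equation}

Put $\nu':=\nu((1+\eta)\lambda)$ and $D:=\min\{\DL,\eta\lambda/(4\sqrt{1+\nu'})\}$.
Choose an interval $[\lambda_1,\lambda_0]\subset\Lambda$ of length $D$ that contains
$\lambda$. Take $a=1/\lambda_0$, $a+\delta=1/\lambda_1$ and $s=1/((1+\eta)\lambda)$.
Since $\lambda/2\le\lambda_1\le\lambda\le\lambda_0\le(1+\eta/2)\lambda$,
\[
 \delta\le\frac{2D}{\lambda^2},\qquad a-s\ge\frac{\eta}{6\lambda},\qquad
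 J(s)\le2\lambda\nu' .
\]
The right side of \eqref{eq:klbound} is thus at most $6D^2\nu'/(\eta\lambda^2)\le3/8$. By
Pinsker's inequality the total variation distance is at most $1/2$. Now \eqref{eq:lecam}
gives $\Risk(P;\Lambda)\ge D^2/16$, which implies \eqref{eq:genlower}.

\subsection{A maximal inequality}

\begin{lemma}\label{lem:maximal}
If $0<a\le a'$ and $H(a')-H(a)\le1$, then
$\int\sup_{b\in[a,a']}u_b(y)\,dy\le4$.
\end{lemma}

\begin{proof}
Let $\tau=(a'-a)/2$. Let $\Prob_y$ be the law of a Brownian motion
$(B_t)_{0\le t\le\tau}$ started at $y$. The $\sigma$-finite measure
$\mathbb M=\int\Prob_y\,dy$ is invariant under time reversal, because the heat kernel is
symmetric. Put $L_t=u_{a+t}(B_t)>0$. Since $u_{a+2t}(y)=\E_yL_t$,
\[
 \int\sup_{b\in[a,a']}u_b(y)\,dy\le\int\sup_{t\le\tau}L_t\,d\mathbb M
 =\E_{\mathbb Q}\sup_{t\le\tau}N_t,
 \qquad d\mathbb Q:=L_\tau\,d\mathbb M,\quad N_t:=\frac{L_{\tau-t}}{L_\tau}.
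\]
By reversibility, $\mathbb Q$ is a probability measure under which $B'_t=B_{\tau-t}$ is a
Brownian motion with initial density $u_{a+\tau}$. The semigroup property shows that
$N_t=u_{a+\tau-t}(B'_t)/u_{a+\tau}(B'_0)$ is a positive continuous $\mathbb Q$-martingale
with $N_0=1$. Under $L_0\,d\mathbb M$, the process $B$ is a Brownian motion with initial
density $u_a$. Hence
\[
 \E_{\mathbb Q}[N_\tau\log N_\tau]=\int L_0\log\frac{L_0}{L_\tau}\,d\mathbb M
 =H(a+\tau)-H(a)\le1 .
\]
Doob's inequality states that
$\E\sup_tN_t\le\frac e{e-1}(1+\E[N_\tau\log^+N_\tau])$. Since
$x\log^+x\le x\log x+1/e$, the right side is at most $\frac e{e-1}(2+1/e)<4$.
\end{proof}

\subsection{Entropy-matching upper bound}

\paragraph{Error on the entropy scale.}
Let $Y\sim p_\lambda$ with $\lambda\in\Lambda$, and define
\[
 \xi:=\ell(\lambda\mid Y)-h(\lambda),\qquad
 G:=\ell(\lambda\mid Y)-F_Y(h(\lambda)),\qquad
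 \zeta:=T(Y)-h(\lambda).
\]
The choice $\mu=\lambda$ in $F_Y$ shows that $G\ge0$. For each integer $j\ge0$, the set
of $\mu\in\Lambda$ with $j\le|h(\mu)-h(\lambda)|\le j+1$ is a union of at most two
intervals to which Lemma~\ref{lem:maximal} applies. Thus
\[
 \E e^G=\int\max_{\mu\in\Lambda}\frac{p_\mu(y)}{(1+|h(\mu)-h(\lambda)|/4)^2}\,dy
 \le8\sum_{j\ge0}(1+j/4)^{-2}\le40 .
\]
By \eqref{eq:exp}, $\|G\|_2\le\log40+\sqrt2<5.5$.

Subadditivity of $\psi$ gives $|F_Y(t)-F_Y(t')|\le\psi(t-t')$. We apply this with
$t=T(Y)$ and $t'=h(\lambda)$. Since $F_Y(t)=h(\lambda)+\zeta$ and
$F_Y(t')=h(\lambda)+\xi-G$,
\[
 |\zeta|\le|\xi|+G+\psi(\zeta).
\]
From $\psi(\zeta)\le|\zeta|/2$ we first get $|\zeta|\le2|\xi|+2G$. Using
$\log(1+x)\le\sqrt x$, we then get
$\psi(\zeta)\le\psi(2\xi)+\psi(2G)\le\sqrt{2|\xi|}+G$. Consequently
\[
 \|\zeta\|_2\le\|\xi\|_2+\sqrt{2\|\xi\|_2}+2\|G\|_2\le\Phi(V(\lambda)).
\]
Projection onto $h(\Lambda)$ gives $|h(\lent)-h(\lambda)|\le|\zeta|$, and the first
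inequality in \eqref{eq:genupper} follows. By \eqref{eq:debruijn},
$|h'|\ge\inf_\Lambda\nu/(2\lmax)$ on $\Lambda$, which gives \eqref{eq:genrisk}.

\paragraph{Decomposition of the varentropy.}
Put $f_x(z):=\ell(\lambda\mid x+\lambda^{-1/2}z)$. By \eqref{eq:condmean},
$V=U+\E\Var(f_X(Z)\mid X)$. With $m(y):=\E_\lambda[X\mid Y=y]$, Tweedie's formula gives
$\nabla f_X(Z)=\sqrt\lambda\,(Y-m(Y))$, and $\E\|\nabla f_X(Z)\|^2=\nu$. Since
$\E[Y\mid X]=X$, Jensen's inequality and \eqref{eq:debruijn} give
\[
 \E\bigl\|\E[\nabla f_X(Z)\mid X]\bigr\|^2
 =\lambda\,\E\bigl\|\E[X-m(Y)\mid X]\bigr\|^2\le d-\nu .
\]
Apply (V1) conditionally on $X$. It bounds $\E\Var(f_X(Z)\mid X)$ both by $\nu$ and by
$\nu/2+(d-\nu)/2=d/2$. This completes the proof of Theorem~\ref{thm:general}.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}

For necessity, write a given point of $O$ as $(1+\eta)\lambda$ with $\lambda\in O$ and
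$\eta\in(0,1]$, and apply \eqref{eq:genlower} to a compact interval containing $\lambda$.

For sufficiency, fix $\Lambda\subset O$ and suppress $n$. Take $\varepsilon>0$ so small
that the variances $[a_0,a_1+2\varepsilon]$ correspond to an interval $\Lambda'\subset O$.
On this range $J\ge J_*:=J(a_1+2\varepsilon)\to\infty$. By \eqref{eq:genupper} and the
hypothesis on $U$, there is a constant $A$, independent of $n$, such that eventually
$\Phi(V(1/b))^2\le AJ(b)$ throughout the range.

Let $Y\sim u_a$ with $a\in[a_0,a_1]$. Add independent Gaussian noise whose variance is
uniform on $[0,\varepsilon]$, so that the total variance $b$ is uniform on
$[a,a+\varepsilon]$. Apply the entropy-matching estimator for $\Lambda'$, and call its
reciprocal $\widehat a$. Given $b$, we have $\E(H(\widehat a)-H(b))^2\le AJ(b)$.

If $\widehat a<a-\varepsilon$, then $H(b)-H(\widehat a)\ge\varepsilon J(b)/2$ by
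\eqref{eq:heat}. This event has probability at most $4A/(\varepsilon^2J_*)$. On the other
side, Markov's inequality and $J=2H'$ give
\[
 \Prob(\widehat a>a+2\varepsilon)
 \le\frac1\varepsilon\int_a^{a+\varepsilon}
 \frac{2AH'(b)\,db}{(H(a+2\varepsilon)-H(b))^2}
 \le\frac{2A/\varepsilon}{H(a+2\varepsilon)-H(a+\varepsilon)}
 \le\frac{4A}{\varepsilon^2J_*}.
\]
Both bounds tend to zero uniformly in $a$. Project $1/\widehat a$ onto $\Lambda$ and
average over the added noise. The resulting estimator shows that
$\limsup_n\Risk(P_n;\Lambda)\le4\lmax^4\varepsilon^2$. Let $\varepsilon\to0$.\qed

\section{Proofs for Low Intrinsic Dimensionality}\label{app:ld}

\subsection{Approximation of Gaussian scale mixtures}

\begin{lemma}\label{lem:layers}
Fix $\theta\in(0,1)$ and an integer $M\ge1$. There is $C_*=C_*(\theta,M)$ with the
following property. Let $K\ge C_*$, let $b_1,\dots,b_M\in[0,2\theta^3a_0K/d]$, and let
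$(w_j)$ be a probability vector. Then some $P\in\mathcal P_\LD(k,R,r)$ satisfies
\[
 \sup_{a\ge\theta a_0}\Bigl\|P*\gamma_a-\sum_{j=1}^Mw_j\gamma_{a+b_j}\Bigr\|_\TV
 \le C_*\Bigl(\frac1K+\frac1d\Bigr).
\]
\end{lemma}

\begin{proof}
Put
\[
 K_2:=\min\{K,r^2/(2a_0)\},\quad K_1:=K-K_2\le k-1,\quad
 \beta:=\theta(1-\theta)K,\quad\bar a:=\theta a_0 .
\]
We treat one layer $b=b_j$ at a time. Write $b=b'+b''$ with
$b'':=\min\{b,2\theta^2a_0K_2/d\}$. The centers of the balls will carry the variance
$b'$, and their interiors will carry $b''$.

\emph{Centers.} If $b'=0$, let $\pi=\delta_0$. Otherwise
\begin{equation}\label{eq:budget}
 0<\frac{db'}{2\bar a}\le\theta^2K-\theta K_2=\theta K_1-\beta\le K_1-\beta .
\end{equation}
In this case let $\pi$ be the empirical measure of $n:=\lceil e^{K_1-\beta/3}\rceil$
independent points $c_1,\dots,c_n$ with law $\gamma_{b'}$. Set
\[
 i(x,y):=\log\frac{\gamma_{\bar a}(y-x)}{\gamma_{\bar a+b'}(y)},\qquad
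 t:=K_1-\frac{2\beta}3 .
\]
The density of $\pi*\gamma_{\bar a}$ relative to $\gamma_{\bar a+b'}$ is
$n^{-1}\sum_le^{i(c_l,y)}$, and each summand has mean one for every $y$. Split the
summands according to whether $i\le t$. The variable $e^i\mathbf 1_{i\le t}$ has second
moment at most $e^t$, so its empirical average has mean absolute deviation at most
$\sqrt{e^t/n}$. The average of $e^i\mathbf 1_{i>t}$ has mean absolute deviation at most
twice its mean. Integrating against $\gamma_{\bar a+b'}(y)\,dy$ yields
\[
 \E\|\pi*\gamma_{\bar a}-\gamma_{\bar a+b'}\|_\TV
 \le\tfrac12\sqrt{e^t/n}+\Prob\bigl(i(c_1,Y')>t\bigr),
 \qquad Y':=c_1+\sqrt{\bar a}\,Z .
\]
Now
\[
 i(c_1,Y')=\frac d2\log\Bigl(1+\frac{b'}{\bar a}\Bigr)
 +\frac{\|Y'\|^2}{2(\bar a+b')}-\frac{\|Z\|^2}2 .
\]
By \eqref{eq:budget}, its mean is at most $K_1-\beta$, and its variance
$db'/(\bar a+b')$ is at most $2K$. Chebyshev's inequality gives
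\begin{equation}\label{eq:soft}
 \E\|\pi*\gamma_{\bar a}-\gamma_{\bar a+b'}\|_\TV
 \le\tfrac12e^{-\beta/6}+\frac{18K}{\beta^2}\le\frac{C_\theta}K .
\end{equation}

\emph{Truncation.} Given $\pi$, draw $c\sim\pi$ and $W\sim\gamma_{b''}$ independently.
Let $X=c+W$ if $\|W\|\le r$ and $\|c+W\|\le R$, and let $X=0$ otherwise. Averaged over
$\pi$, the law of $c+W$ is $\gamma_b$. We have $db''\le\theta r^2$ and $db\le\theta R^2$.
So the averaged probability of truncation is at most
$2\Prob(\chi_d^2>d/\theta)\le C_\theta/d$.

Fix a realization of $\pi$ for which the distance in \eqref{eq:soft} plus the truncation
probability is at most $C_\theta(1/K+1/d)$. Let $P_j$ be the resulting law of $X$.
Convolution contracts total variation, so for all $a\ge\bar a$,
\[
 \|P_j*\gamma_a-\gamma_{a+b}\|_\TV\le C_\theta(1/K+1/d).
\]

\emph{Covering.} The law $P=\sum_jw_jP_j$ has the required approximation property and is
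supported in $B(0,R)$. If $b'=0$ in every layer, its support lies in the single ball
$B(0,r)$. Otherwise $K_1\ge\beta$ by \eqref{eq:budget}, and the number of balls of radius
$r$ needed is at most
\[
 1+Mn\le3Me^{K_1-\beta/3}\le e^{K_1}\le e^{k-1},
\]
provided that $C_*$ is large enough.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:ld}}

\paragraph{All parameter values.}
Use \eqref{eq:genlower} with $\lambda=\lmax$, $\eta=1$ and $\nu\le d$. It gives
$\Risk^\star_\LD\gtrsim\min\{\DL^2,\lmax^2/d\}$. This suffices if $K$ is bounded by an
absolute constant. It also suffices if $d$ is so bounded, because $\DL\le\lmax$.

If both $K$ and $d$ are large, apply Lemma~\ref{lem:layers} with $\theta=1/2$ and two
equally weighted layers, $0$ and $\delta:=\min\{a_0K/(4d),a_0^2\DL\}$. The Gaussian
mixtures at $a_0$ and $a_0+\delta$ share a component of weight $1/2$. Hence
$\|u_{a_0}-u_{a_0+\delta}\|_\TV\le3/4$, and \eqref{eq:lecam2} gives
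$\Risk^\star_\LD\gtrsim\min\{\DL^2,\lmax^2K^2/d^2\}$. The two bounds together give
$\Risk^\star_\LD\gtrsim\min\{\DL^2,\rho_\LD\}$.

\paragraph{The exact constant.}
Suppose that $\rho_\LD/\DL^2\to0$. Then $d\to\infty$ and $K/d\to0$. By passing to
subsequences, we may assume that $K$ is bounded or that $K\to\infty$.

If $K$ is bounded, apply Lemma~\ref{lem:location} to $P=\delta_0$ with $v=\delta=0$. The
bound is $(1-o(1))2\lmax^2/d=(1-o(1))\rho_\LD$.

If $K\to\infty$, fix $\theta\in(0,1)$. Take $P$ from Lemma~\ref{lem:layers} with equally
weighted layers $0$ and $\delta:=2\theta^3a_0K/d$. With $v=0$,
\[
 \lmax^4s^2=\lmax^2\Bigl(\frac2d+\theta^6\frac{K^2}{d^2}\Bigr)
 \in[\theta^6\rho_\LD,\rho_\LD].
\]
So Lemma~\ref{lem:location} applies, and $\liminf\Risk^\star_\LD/\rho_\LD\ge\theta^6$.
Let $\theta\to1$.

\subsection{Upper bounds in Theorem~\ref{thm:ld}}

Fix $P\in\mathcal P_\LD(k,R,r)$ and $\lambda\in\Lambda$. There is a density $q$ such that
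\[
 \KL\bigl(\mathcal N(x,\lambda^{-1}I_d)\,\|\,q\bigr)\le K
 \qquad\text{for all }x\in\operatorname{supp}P .
\]
Indeed, $q=\gamma_{1/\lambda}$ gives the bound $\lambda R^2/2$. The uniform mixture of
$\mathcal N(c,\lambda^{-1}I_d)$ over the centers $c$ of a cover gives the bound
$k-1+\lambda r^2/2$, on keeping only the nearest center.

It follows that $\imath_\lambda(X)-K\le\E[\log(q/p_\lambda)(Y)\mid X]$. By Jensen's
inequality,
\[
 \E e^{\imath_\lambda(X)-K}\le\E\,\frac{q(Y)}{p_\lambda(Y)}=1 .
\]
In particular $\E\,\imath_\lambda(X)\le K$, so $\nu(\lambda)\ge de^{-2K/d}$ by
\eqref{eq:stam}. Since $\imath_\lambda\ge0$, we also have
$|\imath_\lambda-K/2|\le K/2+(\imath_\lambda-K)_+$. Then \eqref{eq:exp} gives
$\sqrt{U(\lambda)}\le K/2+\sqrt2$.

Put $\bar V:=d/2+K^2/4$. By \eqref{eq:genupper},
$\sqrt{V(\lambda)}\le\sqrt{\bar V}+\sqrt2$. As $\bar V\ge d/2$, this implies
$\Phi(V(\lambda))^2\le(1+Cd^{-1/4})\bar V$. Since $\rho_\LD=4\lmax^2\bar V/d^2$,
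inequality \eqref{eq:genrisk} gives \eqref{eq:ldupper}.

When $\rho_\LD/\DL^2\to0$, the prefactor in \eqref{eq:ldupper} tends to one. It is
bounded whenever $K\le d$. If $K>d$, then $\rho_\LD\ge\DL^2$. The risk never exceeds
$\DL^2$, so Theorem~\ref{thm:ld} follows.\qed

\subsection{Proof of Proposition~\ref{prop:mle}}

Fix $\theta\in(0,1)$ and an integer $M\ge1$. Put
\[
 \delta:=\frac{2\theta^3a_0K}d,\qquad\kappa:=\frac{(1-\theta)\delta}{2M},\qquad
 w:=\frac1{M+2}.
\]
Then $\delta\to0$ and $d\kappa^2\to\infty$. Give weight $2w$ to the layer $b_0=0$, and
weight $w$ to each layer $b_j=\theta\delta+2j\kappa$, $1\le j\le M$. These layers lie in
$[0,\delta]$ and are $2\kappa$-separated. Let $P$ be given by Lemma~\ref{lem:layers}, and
let
\[
 q_a:=2w\gamma_a+w\sum_{j=1}^M\gamma_{a+b_j}.
\]
The true variance will be $a_0$.

\paragraph{Uniform approximation of the likelihood.}
Let $D(y):=\sup_{a\in[a_0,a_1]}|u_a(y)-q_a(y)|$, and let
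$\Gamma:=\sup\{\gamma_t:(1-\theta)a_0\le t\le a_1\}$. Then
$D\le|u_{\theta a_0}-q_{\theta a_0}|*\Gamma$. By Cauchy--Schwarz,
$\int|\partial_t\gamma_t|\le\sqrt{d/2}/t$. Integrating in $t$ gives
$\int\Gamma=O(\sqrt d)$. Hence
\[
 \int D=O\bigl(\sqrt d\,(1/K+1/d)\bigr)\to0 .
\]
With $S=\|Y\|^2/d$, consider the event
\[
 \mathcal E:=\bigl\{D(Y)\le\tfrac w4q_{a_0}(Y),\quad
 a_0+\theta\delta+\kappa\le S\le a_0+2\delta\bigr\}.
\]
Under $q_{a_0}$, the first condition holds with probability $1-o(1)$ by Markov's
inequality. In each layer $j\ge1$, the second holds with probability $1-o(1)$ by
Chebyshev's inequality. So $\mathcal E$ has probability at least $Mw-o(1)$ under
$q_{a_0}$, and therefore under $u_{a_0}$.

\paragraph{Location of the maximizer.}
For all $t>0$,
\[
 \frac{\gamma_t(Y)}{\gamma_S(Y)}
 =\exp\Bigl\{-\frac d2\Bigl(\frac St-1-\log\frac St\Bigr)\Bigr\}\le1 .
\]
Work on $\mathcal E$ with $d$ large, so that $S\in[a_0,a_1]$. The ratio above is $o(1)$
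uniformly over $t\in[a_0,a_1+\delta]$ with $|t-S|\ge\kappa$. Also
$D(Y)\le\frac w4\gamma_S(Y)$. Suppose that $a\in[a_0,a_1]$ and $|a-S|\ge\kappa$. Then at
most one index $j$ has $|a+b_j-S|<\kappa$, and it is not $j=0$. Thus
\[
 u_a(Y)\le\bigl(\tfrac54w+o(1)\bigr)\gamma_S(Y)<\tfrac74w\,\gamma_S(Y)\le u_S(Y).
\]
Every maximizer $\widehat a=1/\lmle$ therefore satisfies $|\widehat a-S|<\kappa$, and so
$\widehat a\ge a_0+\theta\delta$. We conclude that
\[
 \E_{\lmax,P}(\lmle-\lmax)^2\ge(Mw-o(1))\lmax^4\theta^2\delta^2
 =\Bigl(\frac{4\theta^8M}{M+2}-o(1)\Bigr)\lmax^2\frac{K^2}{d^2}.
\]
By Theorem~\ref{thm:ld}, $\Risk^\star_\LD=(1+o(1))\lmax^2K^2/d^2$ in this regime. Let
$\theta\to1$ and $M\to\infty$.\qed

\section{Proofs for Log-Concavity}\label{app:slc}

\subsection{Lower bounds in Theorem~\ref{thm:slc}}

As in \citet{shen}, take $P=\gamma_v$ with $v=1/\alpha$. For
$\delta:=\min\{(v+a_0)/\sqrt d,\ a_0^2\DL\}$,
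\[
 \KL(\gamma_{v+a_0+\delta}\|\gamma_{v+a_0})\le\frac{d\delta^2}{4(v+a_0)^2}\le\frac14 .
\]
Pinsker's inequality and \eqref{eq:lecam2} give
$\Risk^\star_\SLC\gtrsim\min\{\DL^2,\rho_\SLC\}$. For the exact constant, apply
Lemma~\ref{lem:location} with the same $P$ and $v$, and with $\delta=0$. In that case
$\lmax^4s^2=\rho_\SLC$.

\subsection{Upper bounds in Theorem~\ref{thm:slc}}

Let $P$ be log-concave. By (V4) and direct differentiation,
\[
 0\preceq-\nabla^2\log u_a(y)=a^{-1}I_d-a^{-2}\Cov(X\mid Y=y)\preceq a^{-1}I_d .
\]
The trace of this matrix has mean $J(a)$ under $u_a$. So \eqref{eq:heat} gives
$-J/a\le J'\le0$. Equivalently, $\nu(\lambda)$ is nonincreasing and $\lambda\nu(\lambda)$
is nondecreasing in $\lambda$. Integrate \eqref{eq:debruijn}, using the first property
for $\mu\le\lambda$ and the second for $\mu\ge\lambda$. This gives
\[
 |h(\mu)-h(\lambda)|\ge\frac{\nu(\lambda)\,|\mu-\lambda|}{2\max\{\mu,\lambda\}} .
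\]
Together with \eqref{eq:genupper}, we obtain
\begin{equation}\label{eq:local}
 \E_{\lambda,P}(\lent-\lambda)^2\le\frac{4\lmax^2\,\Phi(V(\lambda))^2}{\nu(\lambda)^2}.
\end{equation}

If $\tr\Cov_P(X)\le d/\alpha$, then $\nu(\lambda)\ge d/(1+\lambda/\alpha)$ by
\eqref{eq:stam}, and $V(\lambda)\le d$ by (V3). So \eqref{eq:local} is at most
$(1+Cd^{-1/4})\,2\rho_\SLC$. This is the last claim of the theorem.

Now let $P\in\mathcal P_\SLC(\alpha)$. Applying (V2) to linear functions gives
$\tr\Cov_P(X)\le d/\alpha$, so the same lower bound on $\nu$ holds. The gradient of
$\ell(\lambda\mid\cdot)$ has mean zero under $p_\lambda$. By (V4) and the second part of
(V2),
\[
 V(\lambda)\le\bar V:=\tfrac12(\alpha^{-1}+\lambda^{-1})\,\lambda\nu(\lambda)
 =\tfrac12(1+\lambda/\alpha)\,\nu(\lambda).
\]
Since $\bar V\ge d/2$, we have $\Phi(\bar V)^2\le(1+Cd^{-1/4})\bar V$. Hence
\eqref{eq:local} is at most
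\[
 (1+Cd^{-1/4})\,\frac{2\lmax^2(1+\lambda/\alpha)}{\nu(\lambda)}
 \le(1+Cd^{-1/4})\,\rho_\SLC .
\]
This is \eqref{eq:slcupper}. The risk never exceeds $\DL^2$, and $\rho_\SLC/\DL^2\to0$
forces $d\to\infty$. Theorem~\ref{thm:slc} follows.\qed

\end{document}
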